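# Exact Minimax Risk at the Boundary by Transformed Flat-top Estimation of a Sobolev Density on Compact Support

Claude

*Autonomous unpublished manuscript*

We estimate a density at one point of its known compact support in $\mathbb R^d$ from an i.i.d. sample. Over Sobolev balls of any order $s>d/2$, defined by restriction from $\mathbb R^d$, we obtain the exact asymptotic minimax mean squared error among all estimators, at every point with a convex tangent cone. The constant is expressed through one Gaussian problem that does not depend on the geometry. For the same bound on the density at the point, the risk at a $C^1$ boundary point is asymptotically exactly $2s/d$ times the interior risk. A transformed flat-top estimator comes arbitrarily close to this constant, which linear estimators cannot do. On $[0,1]$ it also has error $O((nh)^{-1/2}+h^r)$ for every density with $r$ continuous derivatives, uniformly up to the endpoints and without knowledge of $r$. When the smoothness is unknown, a data-driven estimator attains the sharp adaptive constant.

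**Keywords:** Nonparametric Density Estimation; Boundary Effect; Infinite-order Kernel; Exact Minimax Constant; Sharp Adaptation.

**AMS Subject Classification:** 62G07; 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a smooth density $f$ on a known bounded open set $D\subset\mathbb R^d$; the leading case is $D=(0,1)$. The target is $f(x)$ for a point $x$ in the closure of $D$. The kernel estimator with bandwidth $h$ is

$$\hat f_{k,h}(x)=\frac1{nh^d}\sum_{i=1}^n k\Big(\frac{X_i-x}{h}\Big).\tag{1}$$

At a boundary point, a symmetric kernel $k$ puts part of its mass outside $D$, and (1) is in general inconsistent.

Classical remedies are boundary kernels (Gasser and Müller 1979), reflection (Schuster 1985) and transformation (Marron and Ruppert 1994). Wang and Politis (2022) joined a transformation to a flat-top series. They obtained bias $h^r$ inside $(0,1)$ without knowing the smoothness $r$, but only $h^2$ at the endpoints. Bertin, Klutchnikoff, and Ouimet (2025) and Bertin and Klutchnikoff (2026) used local polynomials to obtain minimax and adaptive rates on very general domains, up to unspecified constants.

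As far as we know, optimal constants at the boundary under finite smoothness are available only among *linear* estimators; see Cheng, Fan, and Marron (1997) and Gao (2017). Linear estimators come within a factor $1.25$ of the minimax risk in such problems (Donoho and Liu 1991), but typically do not attain it (Sacks and Strawderman 1982). Sharp adaptive constants were found at *interior* points by Lepski and Spokoiny (1997), Tsybakov (1998), Klemelä and Tsybakov (2001) and, for densities, Butucea (2001).

In this paper we determine the cost of the boundary for arbitrary estimators. We construct an isometry under which the limiting Sobolev problems at interior points, boundary points and convex corners become the same problem, apart from a factor multiplying the target. On $[0,1]$, an endpoint multiplies the asymptotic minimax mean squared error by exactly $2s$. The resulting estimator also replaces the boundary term $h^2$ of Wang and Politis by $h^r$.

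The factor $2s$ has appeared in quadratic problems. For integer $s$ it is the ratio of the squared sharp constants of Kalyabin (2004) and Taikov (1968) in Kolmogorov's inequality on the half-line and the line. It is also the ratio of filtering error to smoothing error for a Gaussian signal with a power-law spectrum (Laverick et al. 2018). Our contribution is the equivalence of the statistical problems, which gives the exact nonlinear risk, and the sharp adaptive result at the boundary. The passage to white noise by rescaling follows Low (1992).

Section 2 gives background and preliminary results. Section 3 constructs the transformation, and Section 4 presents the estimator and the main theorem. Section 5 treats the data-driven selection of parameters, and Section 6 concludes. The proofs are in the Appendix.

## 2. Background on Flat-top Estimators and Boundary Kernels

### 2.1. Review of the Transformed Flat-top Series Estimator

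A flat-top estimator multiplies the empirical characteristic function by a taper that equals one near the origin (Politis and Romano 1999). On $[0,1]$, Wang and Politis first map the data by an estimated monotone function, so that the transformed density nearly agrees at the two endpoints. We recall their main result for comparison only.

**THEOREM 2.1** (Wang and Politis 2022, Theorem 4.5) *Let $f\in C^r[0,1]$, $r\ge2$, with $f(0)\neq f(1)$. Suppose the family of maps satisfies their regularity condition and its parameter is estimated with error $O_p(h^2)$. Then their estimator has error $O_p((nh)^{-1/2}+h^r)$ at each fixed $x\in(0,1)$, and $O_p((nh)^{-1/2}+h^2)$ at $x=0,1$.*

### 2.2. Supports and Smoothness Classes

The following condition is assumed throughout.

**CONDITION 2.2** There is a nonempty open convex cone $C\subset\mathbb R^d$ such that:

(i) the indicator of $(D-x)/h$ tends to that of $C$ almost everywhere as $h\to0$;

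(ii) for each closed cone $\Gamma\subset C\cup\{0\}$, we have $x+u\in D$ for all sufficiently small nonzero $u\in\Gamma$.

The condition holds with $C=\mathbb R^d$ at interior points. It holds with a half-space at $C^1$ boundary points, meaning points near which $D$ is the region above a $C^1$ graph. It also holds at every point of the closure of a convex domain.

Write $\phi_g(\xi)=\int e^{i\xi\cdot u}g(u)\,du$. Let $\|\cdot\|$ be the $L^2$ norm and $\|\cdot\|_C$ the $L^2(C)$ norm. For real $s>d/2$ and $g$ in the Sobolev space $H^s=H^s(\mathbb R^d)$, put

$$|g|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\phi_g(\xi)|^2d\xi,\qquad \nu=\frac d{2s}\in(0,1).$$

For a function $g$ on $D$, let $|g|_{s,D}$ be the infimum of $|G|_s$ over its extensions $G\in H^s$. If $D=(0,1)$ and $s$ is an integer, then $|g|_{s,D}^2=\int_0^1(g^{(s)})^2$. To see this, extend $g$ by its Taylor polynomials of degree $s-1$ and multiply by an increasingly dilated cutoff.

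Fix a density $f_0$ on $D$ that is the restriction of a function in $C_c^\infty(\mathbb R^d)$, with $a=f_0(x)>0$. Define

$$\mathcal F(s,L)=\{\text{densities } f \text{ on } D:\ |f-f_0|_{s,D}\le L,\ f(x)\le a\},$$

$$R_n(x)=\inf_T\sup_{f\in\mathcal F(s,L)}\mathrm E_f\,[T-f(x)]^2,$$

where $T$ ranges over all estimators. A bound on $f(x)$ is customary in this problem (Sacks and Ylvisaker 1981).

### 2.3. Infinite-order Kernels on a Cone

**DEFINITION 2.3** Let $\mathcal K_\mu$ be the set of bounded functions $k$ such that:

(i) $k$ vanishes outside some closed cone contained in $C\cup\{0\}$;

(ii) all absolute moments of $k$ are finite;

(iii) $\int k=\mu$, and $\int u^\alpha k(u)\,du=0$ for every multi-index $\alpha\ne0$.

For such a kernel, let $r_k$ be the largest number in $(0,1]$ such that $x+u\in D$ whenever $u\in\operatorname{supp}k$ and $0<|u|<r_k$. Put $M_p(k)=(1+1/r_k)^p\int(1+|u|)^p|k(u)|\,du$.

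For any $k\in L^2(C)$, extended by zero, let

$$b_s(k;\mu)^2=(2\pi)^{-d}\int|\phi_k-\mu|^2|\xi|^{-2s}d\xi .$$

By Plancherel's theorem, $b_s(k;\mu)$ is the smallest $b$ such that $|\int kg-\mu g(0)|\le b|g|_s$ on $H^s$. It is thus the worst-case bias. Set

$$Q_s(k)=\|k\|^2+b_s(k;1)^2,\qquad K_s(C)=\inf_{k\in L^2(C)}Q_s(k).$$

**LEMMA 2.4** *The set $\mathcal K_1$ is nonempty, so $K_s(C)<\infty$. If $k\in L^2(C)$, $b_s(k;\mu)<\infty$ and $\eta>0$, there is $k'\in\mathcal K_\mu$ with*

$$\|k-k'\|+b_s(k-k';0)\le\eta.\tag{2}$$

*There is a sequence $\kappa_1,\kappa_2,\dots$ in $\mathcal K_1$ with $\inf_iQ_s(\kappa_i)=K_s(C)$ for all $s>d/2$.*

Let $c_d$ be the volume of the unit ball divided by $(2\pi)^d$, so that $c_1=1/\pi$. Put

$$J_\nu=\int_0^\infty\frac{dt}{1+t^{1/\nu}}=\frac{\pi\nu}{\sin\pi\nu},\qquad \gamma=\frac{K_s(C)}{J_\nu}.$$

**LEMMA 2.5** *If $C=\mathbb R^d$, then $\gamma=c_d$. If $C$ is a half-space, then $\gamma=(2s/d)\,c_d$.*

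The half-space case is a version of the filtering formula of Yovits and Jackson (1955).

## 3. Transformed Flat-top Kernels

We transform the taper and leave the data unchanged. Let $\mathcal E$ be the Hilbert space of functions on $(0,\infty)$ with squared norm $\int(1+t^{1/\nu})\theta(t)^2dt$.

**THEOREM 3.1** *For every $s>d/2$ there is a linear isometry $V:L^2(0,\infty)\to L^2(C)$ with the following properties.*

*(a) For $g\in H^s$, the function $\theta_g=V^*(g1_C)$ satisfies*

$$\int t^{1/\nu}\theta_g^2\le|g|_s^2,\qquad g(0)=\sqrt\gamma\int\theta_g .$$

*(b) For $\theta\in\mathcal E$, there are $g_j\in C_c^\infty(\mathbb R^d)$ with*

$$\|g_j-V\theta\|_C\to0,\qquad |g_j|_s^2\to\int t^{1/\nu}\theta^2,\qquad g_j(0)\to\sqrt\gamma\int\theta .$$

**COROLLARY 3.2** *Let $\omega$ be a bounded taper on $[0,\infty)$ that has compact support and equals one near zero. The kernel $k=\sqrt\gamma\,V\omega$ satisfies*

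$$\|k\|^2=\gamma\int\omega^2,\qquad b_s(k;1)^2=\gamma\int(1-\omega)^2t^{-1/\nu}dt.$$

The geometry therefore multiplies the variance and the worst-case squared bias by the same number. To go beyond linear estimators, consider the Gaussian problem

$$dY(t)=\theta(t)\,dt+dW(t),\quad t>0,\qquad \theta\in\Theta=\Big\{\theta\in\mathcal E:\int t^{1/\nu}\theta^2\le1\Big\},\tag{3}$$

where $W$ is Brownian motion. Let $\rho_\nu$ be the minimax mean squared error for estimating $\int\theta$ in (3). It depends on $\nu$ alone.

**LEMMA 3.3** *(a) $\tfrac45J_\nu\le\rho_\nu<J_\nu$.*

*(b) For each $\epsilon>0$ there are $0<t_0<\dots<t_m$, with $t_0\le\epsilon^2$, and a bounded Lipschitz function $\Psi:\mathbb R^m\to\mathbb R$ such that*

$$\sup_{\theta\in\Theta}\mathrm E\Big[\Psi(z(\theta)+\zeta)-\int_{t_0}^\infty\theta\Big]^2\le(\sqrt{\rho_\nu}+\epsilon)^2 .$$

*Here $\zeta\sim N(0,I_m)$, $z_l(\theta)=\int e_l\theta$, and $e_l=(t_l-t_{l-1})^{-1/2}1_{(t_{l-1},t_l]}$.*

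*(c) $\rho_\nu$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$.*

## 4. Transformed Nonlinear Flat-top Estimator

The estimator keeps the band $(0,t_0]$ intact, as a rectangular flat-top taper does, and applies $\Psi$ to the next $m$ bands.

Fix $s$ and $\epsilon$, and take $t_l$, $e_l$ and $\Psi$ from Lemma 3.3(b). By Theorem 3.1(a), both $b_s(\sqrt\gamma\,V1_{(0,t_0]};1)$ and $b_s(Ve_l;0)$ are finite. Choose $k_0\in\mathcal K_1$ within $\eta$ of $\sqrt\gamma\,V1_{(0,t_0]}$, and $k_l\in\mathcal K_0$ within $\eta$ of $Ve_l$, in the sense of (2).

For $n\ge3$, let $B_n=\{y\in D:|y-x|<1/\log n\}$ and $\delta_n=1/\log\log n$. Put

$$\hat a=\frac{\#\{i:X_i\in B_n\}}{n\operatorname{vol}(B_n)}+\delta_n,\qquad \hat v=(1-\hat a/a)_+,\qquad \Psi_v(z)=\mathrm E\,\Psi(z+\sqrt v\,\zeta).$$

The smoothing of $\Psi$ compensates for a noise level below its maximum. With $\sigma=(a/(nh^d))^{1/2}$, define

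$$\hat f_h(x)=\hat f_{k_0,h}(x)+\sqrt\gamma\,\sigma\,\Psi_{\hat v}\Big(\frac{\hat f_{k_1,h}(x)}\sigma,\dots,\frac{\hat f_{k_m,h}(x)}\sigma\Big).\tag{4}$$

When $D=(0,1)$ and $f_0>0$ on $[0,1]$, we define (4) on the whole interval by the following *interval rule*. For $x\le\sqrt h$, use the kernels and the value of $\gamma$ for the cone $(0,\infty)$. For $x\ge1-\sqrt h$, use their mirror images. Otherwise use those for $\mathbb R$. At each fixed $x$, this agrees with (4) for small $h$.

**THEOREM 4.1** *Assume Condition 2.2. Let $s>d/2$, $L>0$, and let $f_0$ be as in Section 2.2. Put*

$$h_n=\Big(\frac a{nL^2}\Big)^{1/(2s)},\qquad \sigma_n^2=L^{2\nu}\Big(\frac an\Big)^{1-\nu}.$$

*(i) The minimax risk among all estimators satisfies*

$$\lim_{n\to\infty}\frac{R_n(x)}{\sigma_n^2}=\gamma\rho_\nu .$$

*The limit is $c_d\rho_\nu$ at an interior point and $(2s/d)\,c_d\rho_\nu$ at a $C^1$ boundary point.*

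*(ii) For each $\epsilon>0$ and all sufficiently small $\eta$,*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(s,L)}\sigma_n^{-2}\,\mathrm E_f[\hat f_{h_n}(x)-f(x)]^2\le\gamma(\sqrt{\rho_\nu}+3\epsilon)^2.$$

*(iii) Let $r\ge1$ be any integer and $f$ any density on $D$ with a $C^r$ extension to $\mathbb R^d$. For $n\ge3$ and $h<1/4$, the same estimator satisfies*

$$\big(\mathrm E_f[\hat f_h(x)-f(x)]^2\big)^{1/2}\le c\Big(\frac1{\sqrt{nh^d}}+h^r\Big),$$

*with $c$ independent of $n$ and $h$. Under the interval rule, this holds uniformly in $x\in[0,1]$.*

*(iv) Among linear estimators $n^{-1}\sum_ik_n(X_i)$ with nonrandom $k_n$, the minimax risk over $\mathcal F(s,L)$ is $(\gamma J_\nu+o(1))\sigma_n^2$. This constant is strictly larger than the one in (i).*

Taking $D=(0,1)$ and $f_0\equiv1$ gives the simplest case.

**COROLLARY 4.2** *Let $s\ge1$ be an integer. Let $R_n(x)$ be the minimax mean squared error at $x$ over densities $f\in H^s(0,1)$ with $\int_0^1(f^{(s)})^2\le L^2$ and $f(x)\le1$. Then $R_n(0)/R_n(x)\to2s$ for every $x\in(0,1)$.*

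**REMARK 4.3** Part (iii) improves the boundary order in Theorem 2.1 from $h^2$ to $h^r$, and one bandwidth serves the whole interval. It needs no condition on $f(0)$ or $f(1)$ and no rate for a pilot estimate. This part is a short consequence of a construction of Stein (1970). The advance over existing rate-optimal methods lies in parts (i) and (ii).

Balls of $C^r$ have no Hilbert structure, and for them we obtain the boundary factor only to leading order in $r$.

**THEOREM 4.4** *Let $D=(0,1)$, $x\in[0,1]$ and $r\ge2$. Let $R_n^{(r)}(x)$ be the minimax mean squared error over densities $f\in C^r[0,1]$ with $\|(f-f_0)^{(r)}\|_\infty\le L$ and $f(x)\le a$. Every limit point, as $n\to\infty$, of*

$$R^{(r)}_n(x)\big/\big\{L^{2/(2r+1)}(a/n)^{2r/(2r+1)}\big\}$$

*equals $\pi^{-1}\{1+O(r^{-1}\log r)\}$ if $0<x<1$, and $2r\pi^{-1}\{1+O(r^{-1}\log r)\}$ if $x\in\{0,1\}$. The implied constants are absolute.*

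## 5. Selection of Parameters

Estimator (4) needs $s$, $L$ and $a$ to approach the optimal constant. We now dispense with all three by a variant of the method of Lepski (1990). As in the adaptive papers cited in Section 1, the kernel changes with the bandwidth.

### 5.1. Selection of the Kernel

Write $\ell=\log n$, and take $\kappa_1,\kappa_2,\dots$ from Lemma 2.4. Let $m_n$ be the largest $m\le n$ such that, for all $i\le m$:

- $\|\kappa_i\|_\infty$, $1/\|\kappa_i\|$ and $M_m(\kappa_i)$ are at most $\ell$;
- on $[d/2+1/m,\ d/2+m]$, the function $s\mapsto Q_s(\kappa_i)$ is at most $\ell$, and it varies by at most $1/m$ over intervals of length $\ell^{-1/2}$.

Put $m_n=1$ if there is no such $m$. Each $Q_s(\kappa_i)$ is continuous in $s>d/2$, so $m_n\to\infty$.

Let $N_j=e^{j/\ell}$ for those $j\ge1$ with $N_j\le n/\ell^8$, and put $h_j=N_j^{-1/d}$. Define $s_j$ by $h_j=n^{-1/(2s_j)}$. Let $k^{(j)}$ minimize $Q_{s_j}$ among $\kappa_1,\dots,\kappa_{m_n}$.

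### 5.2. Selection of the Bandwidth

(1) Compute $\hat f_j=\hat f_{k^{(j)},h_j}(x)$ and $w_j=\|k^{(j)}\|\,(2\hat aN_j\log N_j/n)^{1/2}$.

(2) Put $T_1=\hat f_1$. For $j\ge2$, let $T_j$ be the point of $[\hat f_j-w_j,\hat f_j+w_j]$ nearest to $T_{j-1}$.

(3) Let $\hat f^*(x)$ be the last $T_j$, or zero if the grid is empty.

**THEOREM 5.1** *Assume Condition 2.2, and put*

$$\psi_n^2=\gamma J_\nu\Big(\frac{L^2}\nu\Big)^{\nu}\Big(\frac{2\nu a\log n}{(1-\nu)n}\Big)^{1-\nu}.$$

*For every $s>d/2$, $L>0$ and $f_0$ as in Section 2.2,*

$$\lim_{n\to\infty}\psi_n^{-2}\sup_{f\in\mathcal F(s,L)}\mathrm E_f[\hat f^*(x)-f(x)]^2=1 .$$

*Conversely, suppose that estimators $\tilde T_n$ have maximal risk at most $n^{-1+d/(2s')+o(1)}$ on $\mathcal F(s',L)$ for every $s'>d/2$. Then, for every $s>d/2$,*

$$\liminf_{n\to\infty}\psi_n^{-2}\sup_{f\in\mathcal F(s,L)}\mathrm E_f[\tilde T_n-f(x)]^2\ge1 .$$

**REMARK 5.2** By Lemma 2.5, the adaptive constant is explicit at interior points and at $C^1$ boundary points, and their ratio is again $2s/d$. The interior case parallels Butucea (2001) and Klemelä and Tsybakov (2001).

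## 6. Conclusion

For the Sobolev classes considered here, a $C^1$ boundary multiplies both the minimax and the adaptive mean squared error asymptotically by $2s/d$. An estimator can come arbitrarily close to the minimax constant while keeping the error bound $O((nh^d)^{-1/2}+h^r)$ for every $r$.

We have no closed form for $\rho_\nu$ or $\Psi$, and at corners $\gamma$ is given only by a variational formula. The results are asymptotic and assume independence. The exact constants concern a fixed point $x$. Finite-sample performance has not been studied.

## Appendix: Proofs

We abbreviate $K=K_s(C)$, $J=J_\nu$, $\rho=\rho_\nu$ and $\mathcal F=\mathcal F(s,L)$. Put $\beta(t)=1/(1+t^{1/\nu})$. Differentiating the identity $\int_0^\infty(1+\lambda t^{1/\nu})^{-1}dt=J\lambda^{-\nu}$ at $\lambda=1$ gives

$$\int\beta=J,\qquad\int t^{1/\nu}\beta^2=\nu J,\qquad\int\beta^2=(1-\nu)J.\tag{5}$$

### Proof of Lemma 2.4

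Stein (1970, Chapter VI, §3.2, Lemma 1) gives a continuous, rapidly decreasing function on $[1,\infty)$ with integral one and all higher moments zero. Take its $d$-fold tensor product, and push it forward by an invertible linear map sending the coordinate vectors into $C$. This gives $P\in\mathcal K_1$.

We now use the familiar twicing construction. Let $P_R=R^{-d}P(\cdot/R)$, let $\bar k$ be continuous with compact support in $C$, and put

$$k'=\bar k+\mu P_R-\bar k*P_R .$$

The function $\phi_{k'}-\mu=(\phi_{\bar k}-\mu)(1-\phi_{P_R})$ vanishes to infinite order at zero. If $C\ne\mathbb R^d$, the support of $k'$ lies in the cone generated by a compact convex subset of $C$. That cone is closed and contained in $C\cup\{0\}$. Hence $k'\in\mathcal K_\mu$. Moreover,

$$\phi_{k'}-\phi_k=(\phi_{\bar k}-\phi_k)(1-\phi_{P_R})-(\phi_k-\mu)\phi_{P_R}.$$

As $R\to\infty$, the last term tends to zero in $L^2((1+|\xi|^{-2s})d\xi)$, by dominated convergence and $\|P_R\|\to0$. For fixed $R$, the function $(1+|\xi|^{-2s})|1-\phi_{P_R}|^2$ is bounded. So the first term tends to zero in the same space as $\bar k\to k$ in $L^2(C)$. This proves (2).

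To obtain the sequence $\kappa_i$, take $\mu=1$, let $R$ range over the integers, and let $\bar k$ range over a countable dense set. ∎

### Proof of Lemma 2.5

We use the identity $(2\pi)^{-d}\int F(|\xi|^d)\,d\xi=c_d\int_0^\infty F$. For $C=\mathbb R^d$, pointwise minimization gives $\phi_k=(1+|\xi|^{2s})^{-1}$ and $K=c_dJ$.

By rotation, the other case is $C=\{u_d>0\}$. For $\tau>0$, let $Q^\tau$ be $Q_s$ with $|\xi|^{-2s}$ replaced by $S=(\tau+|\xi|^{2s})^{-1}$. This function is bounded, and integrable on $\mathbb R^d$ and on every line. By the Paley–Wiener theorem, $k\in L^2(\mathbb R^d)$ vanishes off $C$ exactly when $\phi_k$ belongs to the Hardy space $\mathbb H^2$ on almost every line parallel to the $\xi_d$-axis.

On each such line, let $F$ be the projection of $\log(1+S)$ onto $\mathbb H^2$. Then $2\operatorname{Re}F=\log(1+S)$. Being a Poisson integral, $\operatorname{Re}F$ is bounded in the upper half-plane. Hence $|e^{\pm F}-1|\le c|F|$ and $|e^F-1-F|\le c|F|^2$ there. It follows that $e^{\pm F}-1\in\mathbb H^2$ and $e^F-1-F\in\mathbb H^1$.

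With $G=1-\phi_k$, we have the identities

$$|\phi_k|^2+S|G|^2=|e^FG-1|^2+2\operatorname{Re}\{(e^F-1)G\},$$

$$(e^F-1)G=F+(e^F-1-F)-(e^F-1)\phi_k .$$

The last two terms lie in $\mathbb H^1$, so they have integral zero on the line. Therefore

$$(2\pi)^dQ^\tau(k)=\int|e^FG-1|^2+\int\log(1+S).$$

The first integral vanishes for the kernel $k_\tau$ with Fourier transform $1-e^{-F}$, which is real by Hermitian symmetry. By monotone convergence and integration by parts, as $\tau\downarrow0$,

$$\min Q^\tau\ \uparrow\ c_d\int_0^\infty\log(1+t^{-1/\nu})\,dt=c_dJ/\nu .$$

Since $Q^\tau\le Q_s$, we get $K\ge c_dJ/\nu$.

Conversely, the $k_\tau$ are bounded in $L^2(C)$, so they have a weak limit $k$ along a sequence $\tau\downarrow0$. Weak lower semicontinuity and monotonicity in $\tau$ give $Q^{\tau'}(k)\le c_dJ/\nu$ for each $\tau'>0$. Letting $\tau'\downarrow0$ gives $K\le c_dJ/\nu$. ∎

### Proofs of Theorem 3.1 and Corollary 3.2

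For $g\in H^s$, put $v_g=(g1_C,(-\Delta)^{s/2}g)$. Let $\mathcal H$ be the closure of these vectors in $L^2(C)\oplus L^2(\mathbb R^d)$. Those with $g\in C_c^\infty$ are dense in $\mathcal H$.

A pair $(k,w)$ satisfies $\langle(k,w),v_g\rangle=g(0)$ for all $g$ exactly when $1-\phi_k=|\xi|^s\phi_w$. Its squared norm is then $Q_s(k)$. Such pairs exist by Lemma 2.4. They share one projection $v_*$ onto $\mathcal H$, which is the pair of least norm. Thus

$$K=\|v_*\|^2=\sup_g\frac{g(0)^2}{\|g\|_C^2+|g|_s^2}>0.\tag{6}$$

Define a self-adjoint operator $A$ on $\mathcal H$, with $0\le A\le I$, by letting $\langle Av,v\rangle$ be the squared norm of the first component of $v$. For $\lambda>0$,

$$\big\langle\{A+\lambda(I-A)\}^{-1}v_*,v_*\big\rangle=\sup_g\frac{g(0)^2}{\|g\|_C^2+\lambda|g|_s^2}=K\lambda^{-\nu}=\gamma\int\frac{\beta\,dt}{\beta+\lambda(1-\beta)} .$$

The middle equality follows from (6) on replacing $g$ by $g(\cdot/\lambda^{1/(2s)})$, because $C$ is a cone. Expanding the two ends in powers of $1-\lambda$ shows that, for every polynomial $p$,

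$$\langle p(A)v_*,v_*\rangle=\gamma\int p(\beta)\beta\,dt .$$

The functions $p(\beta)\beta$ are dense in $\mathcal E=L^2(dt/\beta)$. Indeed, $\beta$ is a bijection onto $(0,1)$, and polynomials are dense in $L^2$ of any finite measure there. So the map $\sqrt\gamma\,p(\beta)\beta\mapsto p(A)v_*$ extends to an isometry $U:\mathcal E\to\mathcal H$ with

$$AU\theta=U(\beta\theta),\qquad v_*=U(\sqrt\gamma\,\beta).$$

Let $V\theta$ be the first component of $U\theta$. Then $\|V\theta\|_C^2=\langle AU\theta,U\theta\rangle=\int\theta^2$, so $V$ extends to an isometry on $L^2(0,\infty)$. The second component of $U\theta$ has squared norm $\int t^{1/\nu}\theta^2$, and $\langle v_*,U\theta\rangle=\sqrt\gamma\int\theta$. Approximating $U\theta$ by vectors $v_{g_j}$ proves (b).

For (a), let $\vartheta=U^*v_g$. For every $\theta\in\mathcal E$,

$$\int_C(V\theta)g=\langle AU\theta,v_g\rangle=\langle\beta\theta,\vartheta\rangle_{\mathcal E}=\int\theta\vartheta .$$

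Hence $\vartheta=\theta_g$, and $g(0)=\langle v_*,v_g\rangle=\sqrt\gamma\int\theta_g$. The range of $U$ reduces $A$, and $U\vartheta$ is the projection of $v_g$ onto it. Therefore

$$|g|_s^2=\langle(I-A)v_g,v_g\rangle\ge\langle(I-A)U\vartheta,U\vartheta\rangle=\int t^{1/\nu}\theta_g^2 .$$

In the corollary, the formula for $\|k\|^2$ holds because $V$ is an isometry. Also $\int kg-g(0)=\sqrt\gamma\int(\omega-1)\theta_g$. The Cauchy–Schwarz inequality gives the upper bound on $b_s(k;1)$. Part (b), applied to $\theta=(1-\omega)t^{-1/\nu}$, gives equality. ∎

### Proof of Lemma 3.3

(a) Let $\theta^*=\beta/\sqrt{\nu J}$. The submodel $\{\tau\theta^*:|\tau|\le1\}$ is a bounded normal mean problem. By (5), its linear minimax risk is $(\int\theta^*)^2/(1+\|\theta^*\|^2)=J$. For a bounded normal mean, the linear minimax risk is at most $5/4$ times the minimax risk (Donoho, Liu, and MacGibbon 1990). Hence $\rho\ge4J/5$.

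For the strict inequality we perturb the best linear estimator, in the spirit of Sacks and Strawderman (1982). The estimator $\int\beta\,dY$ has variance $(1-\nu)J$ and bias

$$B(\theta)=-\sqrt{\nu J}\int t^{1/\nu}\theta^*\theta .$$

Thus $B(\theta)^2\le\nu J$. Near-equality forces $\theta$ to be near $\pm\theta^*$ in $L^2(t^{1/\nu}dt)$.

Put $y(\theta)=\int_1^2\theta$ and $\lambda=\pi/y(\theta^*)$. By Gaussian integration by parts, the risk of $\int\beta\,dY+\delta\sin(\lambda\int_1^2dY)$ is at most

$$(1-\nu)J+B(\theta)^2+2\delta e^{-\lambda^2/2}\Big\{B(\theta)\sin(\lambda y(\theta))+\lambda\cos(\lambda y(\theta))\int_1^2\beta\Big\}+\delta^2 .$$

The braces are bounded on $\Theta$. When $B(\theta)^2$ is close to $\nu J$, the number $\lambda y(\theta)$ is close to $\pm\pi$, so the braces are below a negative constant. A small $\delta>0$ therefore gives maximal risk below $J$.

(b) The map $\theta\mapsto q^{-1/2}\theta(\cdot/q)$ is unitary on $L^2(0,\infty)$. It multiplies $\int t^{1/\nu}\theta^2$ by $q^{1/\nu}$ and the target by $\sqrt q$. So the minimax risk under the constraint $\int t^{1/\nu}\theta^2\le q^{1/\nu}$ is $q\rho$.

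Take $q>1$ and $t_l=t_0q^l$. Let $\Theta'$ be the compact set of functions in the span of $e_1,\dots,e_m$ that obey this constraint. Its minimax risk $\rho'$ is at most $q\rho$, and the vector $(\int e_l\,dY)_{l\le m}$ is sufficient for it.

Choose a nearly minimax function of this vector, truncated to the range of the target. Approximate it almost everywhere by uniformly bounded Lipschitz functions $\Psi$. Their risks converge uniformly on $\Theta'$, since the Gaussian densities involved have an integrable envelope.

For $\theta\in\Theta$, the projection of $\theta$ onto the span lies in $\Theta'$ by Jensen's inequality. It has the same $z(\theta)$, and its integral is $\int_{t_0}^{t_m}\theta$. Finally,

$$\Big|\int_{t_m}^\infty\theta\Big|\le\tau_m:=\Big(\int_{t_m}^\infty t^{-1/\nu}dt\Big)^{1/2}.$$

Taking $t_0\le\epsilon^2$, $q$ near one and $m$ large proves (b).

(c) Using the estimators $\int_0^{t_0}dY+\Psi$ on $\Theta$ shows that $\sqrt\rho\le\sqrt{t_0}+\sqrt{\rho'}+\tau_m$. So $\rho'$ can be made arbitrarily close to $\rho$. By Wald's minimax theorem for a normal mean in a compact set, $\rho'$ is the supremum of the Bayes risks of finite priors on $\Theta'$. Undoing the dilation moves such a prior into $\Theta$ and divides its Bayes risk by $q$. ∎

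### Two Auxiliary Lemmas

**LEMMA A.1** *Let $p=\lceil s\rceil$. There are $c>0$ and $\alpha\in(0,1)$, depending only on the class $\mathcal F$, with the following properties. Let $f\in\mathcal F$, let $G\in H^s$ extend $f-f_0$ with $|G|_s\le2L$, and let $k\in\mathcal K_\mu$ and $h\le1$. Then*

$$\Big|\mathrm E\hat f_{k,h}(x)-\mu f(x)-\Big\{\int k(u)G(x+hu)\,du-\mu G(x)\Big\}\Big|\le cM_p(k)h^p,\tag{7}$$

$$nh^d\operatorname{Var}\hat f_{k,h}(x)\le f(x)\|k\|^2+c\|k\|_\infty M_p(k)h^\alpha.\tag{8}$$

*For two fixed such kernels, $nh^d\operatorname{Cov}(\hat f_{k,h}(x),\hat f_{k',h}(x))=f(x)\int kk'+o(1)$ as $h\to0$, uniformly on $\mathcal F$. For large $n$, the event $E_n=\{\delta_n/2\le\hat a-f(x)\le2\delta_n\}$ has probability at least $1-e^{-\sqrt n}$, uniformly on $\mathcal F$.*

*Proof.* Split $G$ into its frequencies $|\xi|>1$ and $|\xi|\le1$. By the Cauchy–Schwarz inequality, the first part is uniformly bounded and uniformly Hölder of any fixed order $\alpha<\min(1,s-d/2)$. The second part has uniformly bounded derivatives of order $p$. It is therefore a polynomial of degree below $p$, plus $O(|y-x|^p)$. Since $\int_D|G|\le2$, the coefficients of this polynomial are uniformly bounded. Hence

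$$|G(y)|\le c(1+|y-x|)^p\ \text{ on }\mathbb R^d,\qquad |f(y)-f(x)|\le c|y-x|^\alpha\ \text{ on }D.$$

Now $\mathrm E\hat f_{k,h}(x)=\int k(u)\,[(f_0+G)1_D](x+hu)\,du$. Removing the indicator changes this by at most

$$c\int_{|hu|\ge r_k}|k(u)|(1+|hu|)^pdu\le cM_p(k)h^p .$$

Taylor's formula and the vanishing moments bound $\int k(u)f_0(x+hu)\,du-\mu f_0(x)$ by the same quantity. This proves (7).

The Hölder bound gives (8) and the covariance formula. It also gives $\mathrm E\hat a=f(x)+\delta_n+O((\log n)^{-\alpha})$. Since $\operatorname{vol}(B_n)$ is of order $(\log n)^{-d}$, Hoeffding's inequality gives the last claim. ∎

For the lower bounds, let $h\to0$ and $\sigma\to0$. For $g\in C_c^\infty(\mathbb R^d)$, define

$$f_g=(1-I_g)f_0+\sigma g\Big(\frac{\cdot-x}h\Big),\qquad I_g=\sigma\int_Dg\Big(\frac{y-x}h\Big)dy=O(\sigma h^d).$$

Eventually $f_g$ is a density of the form $f_0(1+w_g)$, with $\|w_g\|_\infty\to0$ and $\mathrm E_{f_0}w_g=0$. By Condition 2.2(i) and scaling,

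$$\mathrm E_{f_0}w_gw_{g'}=\frac{\sigma^2h^d}a\Big\{\int_Cgg'+o(1)\Big\},\tag{9}$$

$$f_g(x)=a+\sigma\{g(0)+o(1)\},\qquad|f_g-f_0|_{s,D}\le\sigma h^{d/2-s}|g|_s+o(1).\tag{10}$$

**LEMMA A.2** *Suppose $n\sigma^2h^d=a$. Let $\pi$ be a prior on $g_1,\dots,g_N\in C_c^\infty$. Let $\mathcal B$ be its Bayes risk for estimating $g(0)$ when $g$ is observed on $C$ in unit white noise. Then*

$$\liminf_n\ \sigma^{-2}\inf_T\max_i\mathrm E_{f_{g_i}}[T-f_{g_i}(x)]^2\ge\mathcal B .$$

*Proof.* Let $\Lambda_i$ be the likelihood ratio of the sample under $f_{g_i}$ against $f_0$. Under $f_0$, (9) gives

$$\log\Lambda_i=\sum_jw_{g_i}(X_j)-\tfrac12\|g_i\|_C^2+o_p(1).$$

By Lindeberg's theorem, the vector $(\Lambda_i)$ converges in law to the vector of white noise likelihood ratios. The normalized Bayes risk in the density model is

$$\mathrm E_{f_0}\min_z\sum_i\pi_i\Lambda_i(z-\tau_i)^2,\qquad \tau_i=\frac{f_{g_i}(x)-a}{\sigma}\to g_i(0).$$

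The minimum is a continuous nonnegative function of $(\Lambda,\tau)$, so the portmanteau theorem gives the result. ∎

We will also need $g_i(0)<0$ for all $i$, so that $f_{g_i}(x)\le a$. This is arranged by a *common shift*. Add $-M\chi(\cdot/R)$ to every $g_i$, where $\chi\in C_c^\infty$, $\chi(0)=1$ and $M$ is large. The shift does not change $\mathcal B$. As $R\to\infty$, its seminorm $|\cdot|_s$ tends to zero, and so do the sup norms of its derivatives.

### Proof of Theorem 4.1

Except in part (iii), take $h=h_n$, so that $\sigma=\sigma_n=Lh^{s-d/2}$.

*Part (ii).* It suffices to treat a sequence $f_n\in\mathcal F$ along a subsequence on which $f_n(x)\to a'\in[0,a]$. Choose extensions $G_n$ of $f_n-f_0$ with $|G_n|_s\le(1+1/n)L$, and put $g_n=G_n(x+h\,\cdot)/\sigma$. Then $|g_n|_s\le1+1/n$, so $\theta_n=\theta_{g_n}/(1+1/n)$ lies in $\Theta$.

Let $Z$ be the argument of $\Psi_{\hat v}$ in (4). The quantities $\int_{t_0}^\infty\theta$ and $z(\theta)$ are bounded on $\Theta$. By (2), (7) and Theorem 3.1(a),

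$$\frac{\mathrm E\hat f_{k_0,h}(x)-f_n(x)}\sigma=-\sqrt\gamma\int_{t_0}^\infty\theta_n+O(\eta)+o(1),\qquad\mathrm EZ=z(\theta_n)+O(\eta)+o(1).$$

Here and below, the constants in $O(\eta)$ depend only on $m$, $\Psi$ and $\gamma$. By (8), the standard deviation of $\hat f_{k_0,h}(x)/\sigma$ is at most $\sqrt\gamma\,\epsilon+\eta+o(1)$.

The summands of $Z$ tend to zero uniformly. Hence $Z-\mathrm EZ$ converges in law to $N(0,(a'/a)\Sigma)$, where $\Sigma$ is the Gram matrix of $k_1,\dots,k_m$. Since $V$ is an isometry, $\Sigma=I_m+O(\eta)$.

Also $\hat v\to v=1-a'/a$ in probability. As $\Psi$ is bounded and Lipschitz, replacing $\hat v$ by $v$ changes $\Psi_{\hat v}(Z)$ by $o(1)$ in $L^2$. By Jensen's inequality, the mean squared distance of $\Psi_v(Z)$ from any constant is at most that of $\Psi(Z+\sqrt v\,\zeta)$, with $\zeta$ independent of the data. The vector $Z-\mathrm EZ+\sqrt v\,\zeta$ has a centred Gaussian limit with covariance $I_m+O(\eta)$. Lemma 3.3(b) and Minkowski's inequality now give

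$$\limsup_n\sigma^{-1}\big(\mathrm E[\hat f_h(x)-f_n(x)]^2\big)^{1/2}\le\sqrt\gamma(\sqrt\rho+2\epsilon)+O(\eta).$$

Taking $\eta$ small proves (ii). Since $\epsilon$ is arbitrary, it also proves the upper bound in (i).

*Lower bound in (i).* By Lemma 3.3(c), take a prior on $\theta_1,\dots,\theta_N\in\Theta$ with Bayes risk close to $\rho$.

The Bayes risk of a finite white noise problem depends only on the prior weights, the targets and the Gram matrix of the signals. So the signals $V\theta_i$, with targets $\sqrt\gamma\int\theta_i$, have Bayes risk close to $\gamma\rho$. This risk is continuous in the signals and targets, because Gaussian shifts are continuous in total variation and decisions may be kept bounded.

Theorem 3.1(b), followed by a slight shrinkage and a common shift, therefore gives $g_i\in C_c^\infty$ with $|g_i|_s<1$, $g_i(0)<0$ and $\mathcal B$ arbitrarily close to $\gamma\rho$. By (10), $f_{g_i}\in\mathcal F$ for large $n$. Lemma A.2 gives the lower bound, and Lemma 2.5 gives the two values of $\gamma$.

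*Part (iii).* The second term of (4) is at most $\sqrt{\gamma a}\,\|\Psi\|_\infty(nh^d)^{-1/2}$ in absolute value. The first term has variance at most $\|f\|_\infty\|k_0\|^2/(nh^d)$.

For the bias of the first term, extend $f$ to a compactly supported $C^r$ function. Taylor's formula and the vanishing moments bound the bias by

$$c\,h^r\int|u|^r|k_0(u)|\,du+c\int_{x+hu\notin D}|k_0(u)|\,du .$$

The last integral involves only $|u|\ge r_{k_0}/h$. Under the interval rule it involves only $|u|\ge h^{-1/2}$, for every $x$. In both cases it is $O(h^r)$, since all moments of $|k_0|$ are finite.

*Part (iv).* By (7) and (8), a kernel $k\in\mathcal K_1$ has maximal risk at most $\sigma^2\{Q_s(k)+o(1)\}$. Lemma 2.4 then gives the upper bound $K=\gamma J$.

For the lower bound, take $g\in C_c^\infty$ with $|g|_s<1$. Let $f_\pm\in\mathcal F$ be the densities obtained from $\pm g$ after a common shift. Write $f_\pm=\bar f(1\pm w)$, where $\bar f=(f_++f_-)/2$. Then $\|w\|_\infty\to0$ and $n\mathrm E_{\bar f}w^2\to\|g\|_C^2$. Also $\Delta:=\{f_+(x)-f_-(x)\}/2=\sigma\{g(0)+o(1)\}$.

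For a linear estimator with finite risk, put $y=\operatorname{Cov}_{\bar f}(k_n(X_1),w(X_1))$. The variance of $k_n(X_1)$ under $f_\pm$ is at least $1-\|w\|_\infty$ times its variance under $\bar f$. So the average of the two risks is at least

$$(\Delta-y)^2+(1-\|w\|_\infty)\frac{y^2}{n\mathrm E_{\bar f}w^2}\ \ge\ \sigma^2\Big\{\frac{g(0)^2}{1+\|g\|_C^2}+o(1)\Big\}.$$

By (6), the last fraction can be made arbitrarily close to $K$. The strict inequality between the constants is Lemma 3.3(a). ∎

### Proof of Theorem 4.4

By symmetry, take $C=\mathbb R$ or $C=(0,\infty)$. In this proof $m=r+1$, $K=K_m(C)$ and $z=-i\xi$, and $c$ is an absolute constant. By Lemma 2.5, $K=1/\{2m\sin(\pi/2m)\}$ on the line and $K=1/\sin(\pi/2m)$ on the half-line. It suffices to show that the limit points equal $K\{1+O(r^{-1}\log r)\}$.

We first construct $k\in C^r(\overline C)$, decaying exponentially with its derivatives, and an exponentially decaying function $p$ on $C$, such that

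$$\|k\|^2\le k(0)=K,\qquad\sup_C|k^{(r)}|\le cm^2,$$

$$1-\phi_k=z^r\phi_p,\qquad\int p=0,\qquad\|p\|_1\le cm^2 .$$

All $L^1$ bounds below come from the inequality $\|p\|_1\le c(\|\phi_p\|+\|\phi_p'\|)$.

On the line, take $\phi_k=1/(1+\xi^{2m})$. Then $|\phi_p|=|\xi|^{m+1}/(1+\xi^{2m})$ and $|\phi_p'|\le cm|\xi|^m/(1+\xi^{2m})$. The claims follow from these bounds and Fourier inversion.

On the half-line, let $\Pi$ be the Butterworth polynomial. It is monic with roots $z_j=\exp\{i\pi(m+2j-1)/(2m)\}$, $1\le j\le m$. On the imaginary axis, $|\Pi|^2=1+\xi^{2m}$. There also $|\Pi'/\Pi|\le m^2$, because $\operatorname{Re}z_j\le-1/m$. For $u>0$, put

$$q(u)=\sum_j\frac{e^{z_ju}}{\Pi'(z_j)},\qquad p=q',\qquad k=-q^{(m)} .$$

Then $\phi_q=1/\Pi(z)$, $\phi_p=z/\Pi(z)$ and $\phi_k=1-z^m/\Pi(z)$. Hence $\|q\|_1$ and $\|p\|_1$ are at most $cm^2$.

Since $z_j^{2m}=(-1)^{m-1}$, we have $k^{(m)}=\pm q$, and so $|k^{(r)}|\le\|q\|_1$. Expanding $\phi_k$ at infinity gives $k(0)=-\sum_jz_j=K$. Finally, $|1-\phi_k|\le1$ gives $|\phi_k|^2\le2\operatorname{Re}\phi_k$. Fourier inversion for $k(|u|)$ then yields $\|k\|^2\le k(0)$.

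Now put $h=(a/(nL^2))^{1/(2r+1)}$, $\sigma=Lh^r=(a/(nh))^{1/2}$ and $t=m^{3/r}$.

For the upper bound, note that the class is bounded in $C^r[0,1]$. Extend $f-f_0$ by its Taylor polynomials of degree $r$ at the endpoints. For any $G$ with bounded continuous $r$th derivative,

$$G(0)-\int kG=(-1)^r\int pG^{(r)} .$$

So $\hat f_{k,h/t}(x)$ has bias at most $cm^2L(h/t)^r+o(h^r)=\sigma\{c/m+o(1)\}$. Here $f_0$ contributes $o(h^r)$ because $\int p=0$, and truncation to $[0,1]$ contributes an exponentially small term. The variance is at most $\sigma^2\{tK+o(1)\}$. The limit points are therefore at most $tK+c^2/m^2$.

For the lower bound, consider the signals $\tau k(\cdot/t)$ with $|\tau|\le\tau_0=m/(2c)$. Their $r$th derivatives are bounded by $1/2$ on $C$. The target is $\tau K$, and the Fisher information for $\tau$ is at most $tK$. The van Trees inequality, with a squared cosine prior, bounds the white noise Bayes risk below by

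$$K^2/(tK+\pi^2/\tau_0^2).$$

Discretize the prior, approximate the signals by $C_c^\infty$ functions with $|g^{(r)}|<1$ on $C$, and make a common shift. The resulting densities $f_g$ eventually belong to the class, so Lemma A.2 gives the same lower bound for the limit points.

Since $K\ge1/\pi$ and $t=1+O(r^{-1}\log r)$, both bounds have the required form. ∎

### Proof of Theorem 5.1

Put $\varepsilon_n^2=2\nu a\ell/n$, and define $h_*$ by $L^2h_*^{2s}=\nu\varepsilon_n^2/(1-\nu)$. Then

$$\psi_n^2=Kh_*^{-d}(\varepsilon_n^2+L^2h_*^{2s})=\frac{K\varepsilon_n^2}{(1-\nu)h_*^d}=\frac{KL^2h_*^{2s-d}}\nu.\tag{11}$$

*Upper bound.* All estimates are uniform on $\mathcal F$. Let $j_*$ be the first index with $h_j\le h_*$. Then $h_{j_*}\sim h_*$ and $\log N_{j_*}=\nu\ell+O(\log\ell)$, so $s_{j_*}=s+O(\ell^{-1}\log\ell)$. The choice of $m_n$ gives

$$Q_s(k^{(j)})\le K+o(1)\quad\text{whenever }|s_j-s|\le\ell^{-1/2}.\tag{12}$$

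Let $b_j$ be the absolute bias of $\hat f_j$. By (7), for $j\ge j_*$,

$$b_j\le L\,b_s(k^{(j)};1)\,h_j^{s-d/2}+o(\psi_n).$$

For $j\ge j_*$ in the range of (12), this is at most $(1+o(1))\psi_n$ by (11). For larger $j$, we have $h_j\le h_*e^{-c\sqrt\ell}$ for some $c>0$, and $b_s(k^{(j)};1)\le\sqrt\ell$. Hence $b_j=o(\psi_n)$ for these $j$.

On the event $E_n$, the Cauchy–Schwarz inequality with (11) and (12) gives

$$b_{j_*}+w_{j_*}\le h_*^{-d/2}\big\{Lh_*^s\,b_s(k^{(j_*)};1)+\varepsilon_n\|k^{(j_*)}\|\big\}+o(\psi_n)\le(1+o(1))\psi_n .$$

If $T'$ is the point of an interval $I$ nearest to $T$, then $|T'-y|\le\max\{|T-y|,\operatorname{dist}(y,I)\}$ for every $y$. Write $S_j=\hat f_j-\mathrm E\hat f_j$. Applying this inequality at each step after $j_*$ gives, on $E_n$,

$$|\hat f^*(x)-f(x)|\le(1+o(1))\psi_n+|S_{j_*}|+\max_{j>j_*}(|S_j|-w_j)_+ .\tag{13}$$

For $j\ge j_*$ and large $n$, (8) and the choice of $m_n$ give

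$$\operatorname{Var}S_j\le v_j:=\{f(x)+\delta_n/2\}\|k^{(j)}\|^2N_j/n .$$

In particular, $\mathrm ES_{j_*}^2=O(\psi_n^2/\ell)$.

The summands of $S_j$ are bounded by $2\ell N_j/n$. For large $n$ this is at most $\sqrt{v_j}/\ell$, because $N_j\le n/\ell^8$ and $\|k^{(j)}\|\ge1/\ell$. Bernstein's inequality gives

$$\mathrm P(|S_j|>y\sqrt{v_j})\le2e^{-H(y)},\qquad H(y)=\frac{y^2}{2+2y/(3\ell)} .$$

The function $H$ is convex with $H(0)=0$, and hence superadditive. For $y_j=\sqrt{2\log N_j}$, we have $H(y_j)\ge\log N_j-\sqrt\ell$. On $E_n$, we also have $w_j\ge y_j\sqrt{v_j}$. Therefore

$$\mathrm E\big[(|S_j|-w_j)_+^21_{E_n}\big]\le4v_je^{-H(y_j)}\int_0^\infty ye^{-H(y)}dy\le n^{-1+o(1)}.$$

There are at most $\ell^2$ indices, and $\psi_n^2=n^{-1+\nu+o(1)}$. So the last two terms of (13) are $o(\psi_n)$ in $L^2$ on $E_n$.

Each $T_j$ lies between $T_{j-1}$ and $\hat f_j$, so $|\hat f^*(x)|\le\max_j|\hat f_j|\le n$. The complement of $E_n$ thus contributes $O(n^2e^{-\sqrt n})$. The limit superior in the theorem is at most one.

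*Lower bound.* We use the two-point argument of Lepski (1990). Since $f_0\in\mathcal F(s',L)$ for every $s'$, the hypothesis gives $\mathrm E_{f_0}(\tilde T_n-a)^2\le n^{-1+o(1)}$.

Fix $\eta\in(0,1/2)$. Apply Theorem 3.1(b) to $-\beta/\sqrt J$ and shrink slightly. By (5), this gives $g\in C_c^\infty$ with

$$\|g\|_C^2<1-\nu,\qquad|g|_s^2<\nu,\qquad g(0)\le-(1-\eta)\sqrt K .$$

Form $f_g$ with $h=h_*$ and $\sigma=\psi_n/\sqrt K$. By (10) and (11), $f_g\in\mathcal F$ for large $n$. By (9) and (11), $n\mathrm E_{f_0}w_g^2\sim2\nu'\ell$, where $\nu'=\nu\|g\|_C^2/(1-\nu)<\nu$.

Under $f_g$, the log likelihood ratio $\log\Lambda$ has mean $(\nu'+o(1))\ell$ and variance $O(\ell)$. Let $A_n=\{|\tilde T_n-a|>\eta\psi_n\}$. Markov's inequality gives $\mathrm P_{f_0}(A_n)\le n^{-\nu+o(1)}$. For $\nu'<\nu''<\nu$,

$$\mathrm P_{f_g}(A_n)\le n^{\nu''}\mathrm P_{f_0}(A_n)+\mathrm P_{f_g}(\Lambda>n^{\nu''})\to0 .$$

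Off $A_n$, we have $|\tilde T_n-f_g(x)|\ge(1-2\eta-o(1))\psi_n$. Letting $\eta\to0$ proves the converse statement.

By the upper bound, $\hat f^*$ itself satisfies the hypothesis of the converse. Its normalized maximal risk therefore tends to one. ∎
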